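# Faster Gaussian Kernel Density Estimation via Random Features with Data-Fitted Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation (KDE) asks for the average kernel value between a query and a dataset. For the Gaussian kernel in high dimension and densities at least $\mu$, the best query time known to us with space about $1/\mu$ is $\mu^{-0.173}$. Reported improvements with more space level off near $\mu^{-0.05}$. We show that for every $C\ge1$, space $\mu^{-C}$ suffices for query time $\mu^{-1/(16C-4)}$, up to arbitrarily small losses in the exponents. The query exponent is therefore $1/12$ at near-linear space, and it tends to zero as $C$ grows. Like the random feature model of Ma, Yang and Yang, our construction keeps Gaussian projections frozen and fits radial basis function (RBF) activations to the data. The kernel of such an activation has an explicit exponent with a convexity property, which reduces the whole adaptive construction to one inequality. We also show that any query exponent below $1/(16C)$ would improve the best known tradeoff for approximate near neighbors.

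## 1 INTRODUCTION

Kernel sums are a basic operation in nonparametric statistics and kernel learning. Methods such as the fast Gauss transform (Greengard and Strain, 1991) have costs exponential in the dimension. Uniform sampling avoids this, but needs about $1/\mu$ samples to estimate a density of size $\mu$ to constant relative error. Charikar and Siminelakis (2017) showed that hashing does better, which raised the question of the best query exponent for a given amount of space.

Charikar et al. (2020) reached exponent $0.173$ with space $\mu^{-1-o(1)}$. A later study of time–space tradeoffs (Anonymous, 2025) reports exponent about $0.05$ with space about $\mu^{-4.15}$, and no smaller exponent with more space. Two questions remain. Can $0.173$ be substantially lowered? How small can the exponent become with polynomial space? In both, the difficulty comes from points at intermediate distances from the query, which are numerous and hard to filter out.

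Our filters take their activations from Ma et al. (2024). They leave the Gaussian directions of a random feature model untrained, and adapt its activation within a family of shifted Gaussians. They also compute the kernel of one shifted Gaussian exactly. We use these activations as firing probabilities in a sparse network that routes a query to the points that matter. The data determine the center and width of each activation. We obtain the following results.

- We derive the exact exponent with which a layer of RBF neurons separates a query from a data point, and show that it is convex in the scale to which the layer is fitted (Section 3).

- We prove a dichotomy that holds for every sequence of fitted scales. Either the layers thin out the entire dataset, or they remove points at least as fast as the Gaussian kernel decays (Section 4).

- We obtain query exponent $1/(16C-4)$ at space exponent $C$. Going below $1/(16C)$ would give a new near neighbor tradeoff (Section 5).

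Section 2 sets up notation, and Section 6 discusses what is left open. All proofs are in the appendices.

### 1.1 Related Work

**Kernel Density Estimation.** Charikar and Siminelakis (2017) obtain query exponent $1/2$, and Backurs et al. (2019) reduce their space to about $1/\mu$. Charikar et al. (2020) reduce KDE to reporting sampled points at each distance level. They obtain exponent $1/4$ with data-independent hashing and $0.173$ with data-dependent hashing, analyzing the latter through a linear program. We use their reduction. Anonymous (2025) combines it with asymmetric data-independent hashing, and reports exponent $0.1865$ at near-linear space. Random Fourier features (Rahimi and Recht, 2007) and the bounds of Wagner (2026) concern additive error.

**Near Neighbor Search.** Filters that threshold Gaussian projections were developed by Becker et al. (2016). Christiani (2017) and Andoni et al. (2017) use different thresholds for data and queries. Recentering dense clusters, and finding them with data points as pivots, is due to Andoni and Razenshteyn (2015). Our tree follows the architecture of Andoni et al. (2017), and our RBF neurons have the same exponents as their threshold filters in the relevant range. Their analysis separates one near distance from one far distance. KDE requires control of all distances at once, which our dichotomy supplies.

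**Random Features with RBF Activations.** Han et al. (2022) compute the kernel of a centered Gaussian activation. Ma et al. (2024) treat arbitrary centers and study approximation and generalization when the activation is learned. They do not consider data structures. Theorem 3.1 below is the two-center form of their kernel.

## 2 PRELIMINARIES

### 2.1 Basics on Kernel Density Estimation

For a finite dataset $X\subset\mathbb R^d$, let
$$\kappa(q)=\frac1{|X|}\sum_{p\in X}e^{-\|p-q\|^2}.$$
Other bandwidths follow by rescaling. A *$(\mu,\epsilon)$-KDE structure* is a randomized data structure that, for each fixed $q$, returns $\hat\kappa$ satisfying
$$|\hat\kappa-\kappa(q)|\le\epsilon\max\{\kappa(q),\mu\}$$
with probability at least $0.9$. No bound on the diameter of $X$ is assumed.

We work in the real RAM model, with elementary functions, Gaussian and uniform sampling, and random access to $X$. Repeated points in a sample are treated as distinct items.

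### 2.2 Parametrization of the Activations

For a width $0<h\le1/2$, write
$$B_c(z)=\exp\Big(-\frac{(z-c)^2}{2h^2}\Big),\qquad A=1+h^2.$$
Fix a space exponent $C\ge1$ and a target squared distance $x\in(0,1]$. Set
$$\xi=\frac1{16C-4},\qquad \alpha=\sqrt\xi,\qquad\beta=\sqrt{C-1+x}.$$
Here $\alpha^2$ governs how often a query branches, and $\beta^2$ governs how often a data point is copied. Note that $(\alpha+\beta)^2\le4C$.

For a *scale* $Y\ge x$, define
$$\lambda=1-\frac xY,\qquad a=\frac{\alpha+\lambda\beta}{\sqrt{1-\lambda^2}},\qquad b=\frac{\beta+\lambda\alpha}{\sqrt{1-\lambda^2}}.$$
Direct expansion, together with $1-\lambda^2\ge x/Y$, gives
$$a-\lambda b=\alpha\sqrt{1-\lambda^2},\qquad a^2+\beta^2=b^2+\alpha^2=\frac{\alpha^2+\beta^2+2\lambda\alpha\beta}{1-\lambda^2}\le\frac{4CY}{x}.\tag{1}$$

A *layer* of scale $Y$ and strength $\ell>0$ consists of $M=\lceil e^{\ell(b^2+\alpha^2)}\rceil$ independent standard Gaussian vectors $w$, called neurons. Its inputs are unit vectors.

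- A data input $u$ fires $w$ with probability $B_{a\sqrt{2A\ell}}(w^\top u)$.
- A query input $v$ fires $w$ with probability $B_{b\sqrt{2A\ell}}(w^\top v)$.

Given the neurons, all firing decisions are independent.

## 3 FILTERING WITH A SINGLE LAYER OF RADIAL BASIS FUNCTIONS

The behavior of a layer is determined by the following kernel. For $c=c'$, it is the rotation-invariant kernel of Ma et al. (2024).

**Theorem 3.1.** *Let $u,v$ be unit vectors, $\rho=u^\top v$, and $w\sim\mathcal N(0,I)$. Then $\mathbb E\,B_c(w^\top u)=hA^{-1/2}e^{-c^2/(2A)}$, and*
$$\mathbb E\big[B_c(w^\top u)B_{c'}(w^\top v)\big]=\frac{h^2}{\sqrt{A^2-\rho^2}}\exp\Big(-\frac{Ac^2+Ac'^2-2\rho cc'}{2(A^2-\rho^2)}\Big).$$

For $0<y<2Y$, define the *filtering exponent*
$$F(y,Y)=\frac{(a-rb)^2}{1-r^2},\qquad r=1-\frac yY.\tag{2}$$
In particular, $F(x,Y)=\alpha^2$ and $F(Y,Y)=a^2$. We call $\tilde y=Y(1-u^\top v/A)$ the *apparent distance* between two inputs. It always lies in $(0,2Y)$.

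**Corollary 3.2.** *In expectation, a query input fires at most $e^{\ell\alpha^2}$ neurons of a layer, and a data input fires at most $e^{\ell\beta^2}$. The expected number fired by both lies between*
$$\tfrac12h^2e^{\ell(\alpha^2-F(\tilde y,Y))}\quad\text{and}\quad e^{\ell(\alpha^2-F(\tilde y,Y))}.$$

The next result describes how the exponent depends on distance and scale.

**Proposition 3.3.** *The following hold for $Y\ge x$.*

1. *$F(y,Y)$ is nondecreasing in $y$ on $[x,2Y)$.*
2. *The function $Y\mapsto F(Y,Y)$ is convex. For fixed $y\ge x$, so is $Y\mapsto F(y,Y)$ on $Y>y/2$.*
3. *If $0<\delta\le x/64$, then $F(\cdot,Y)$ is $(64C/x)$-Lipschitz on $[x-2\delta,Y+\delta]$.*

Appendix A proves these statements.

## 4 FILTER TREES WITH DATA-FITTED ACTIVATION FUNCTIONS

### 4.1 A Dichotomy for Fitted Scales

We will stack $K$ layers of strength $L/K$ on a sample of about $e^{L(1-x)}$ points. The scales depend on the data, so the analysis must allow any sequence of them.

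**Theorem 4.1.** *Let $Y_1,\dots,Y_K\ge x$ and $x\le y<2\min_jY_j$. Then*
$$\frac1K\sum_{j=1}^KF(Y_j,Y_j)\ge1-x\qquad\text{or}\qquad\frac1K\sum_{j=1}^KF(y,Y_j)\ge y-x.$$

The proof is in Appendix B.1. Fitting will ensure that almost every unwanted point entering a layer of scale $Y$ has apparent distance at least about $Y$. The first alternative then says that almost none of the sample survives. The second says that a point at squared distance $y$ survives with probability at most $e^{-L(y-x)}$, which is proportional to its kernel value.

### 4.2 Construction

Fix $x_0\in(0,1)$ and $\delta\le x_0/64$ with $1/\delta$ an integer. Let $x\in[x_0,1]$ and $L\ge1$. The following constants depend only on $C,x_0,\delta$:
$$\Gamma=\frac{64C}{x_0},\quad D_0=\lceil2e^{5/\delta}\rceil,\quad D=(D_0+2)^2,\quad\gamma=\frac{\delta^2}{2D},\quad\Delta=\frac{\gamma^2}{D},$$
$$G=\frac D\Delta,\quad h^2=\frac{\Delta}{2D},\quad\Lambda=\frac{8CD}{x_0},\quad K=\Big\lceil\frac{\Lambda(G+1)}{\delta}\Big\rceil.$$
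Both $1/\Delta$ and $G$ are integers. Put $\ell=L/K$ and $R=\lceil e^{\Lambda\ell}\rceil$. Write $\lceil z\rceil_\Delta$ for the least positive multiple of $\Delta$ that is at least $z$.

A *cell* consists of a nonempty point set $T$, a center $m$, a squared radius $s\le D$, and a depth $j\le K$. Every $p\in T$ satisfies $\lceil\|p-m\|^2\rceil_\Delta=s$. To *split* a set around $m$ is to group its points into cells by this value.

**Roots.** Give each point $p$ of the input set $S$ the key
$$\Big(\big\lfloor(w_i^\top p+\omega_i)/2\big\rfloor\Big)_{i\le\lceil\delta L\rceil},$$
with independent standard Gaussian $w_i$ and uniform $\omega_i\in[0,2]$ (Datar et al., 2004). For each key that occurs, choose one of its points as $m$ and discard its points farther than $D_0+1$ from $m$. Split the rest around $m$ into cells of depth $0$.

Cells of depth $K$ are leaves. Every other cell is processed in two steps, using fresh randomness.

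**Recentering.** Draw pivots $p_1,\dots,p_R$ independently and uniformly from $T$. For $i=1,\dots,R$, remove all points $p$ still present that satisfy $(p-m)^\top(p_i-m)\ge\gamma$. Split these points around $m+(\gamma/s)(p_i-m)$. The resulting *recentered children* have depth $j$.

**Filtering.** For each $t\in\{\Delta,2\Delta,\dots,D\}$, let $\sigma=s+t$, and draw a layer of strength $\ell$ and scale $Y=\max\{\sigma,x\}$. For $P=p-m$ and $Q=q-m$ with $\|Q\|^2\le t$, its inputs are
$$u(p)=\sqrt{\frac\sigma Y}\left(\frac P{\sqrt s},\ \sqrt{1-\frac{\|P\|^2}s},\ 0,\ \sqrt{\frac Y\sigma-1}\right),$$
$$v(q)=\sqrt{\frac\sigma Y}\left(\frac{2\sqrt s\,Q}\sigma,\ 0,\ \sqrt{1-\frac{4s\|Q\|^2}{\sigma^2}},\ \sqrt{\frac Y\sigma-1}\right).$$
These are unit vectors because $4st\le\sigma^2$. For each neuron, the points that were not removed and that fire it form a *filter child*, if there are any. This child has center $m$, squared radius $s$, and depth $j+1$.

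Each neuron thus applies an RBF to a frozen Gaussian projection of $p$. The width of that RBF is set by $s$ and $t$, and its center also depends on $m$ and $\|p-m\|$.

**Queries.** A query $q$ visits all root cells with its key. At a leaf, it reports every point. At any other cell, it visits all recentered children. If $\|q-m\|^2\le D$, it also evaluates the layer with $t=\lceil\|q-m\|^2\rceil_\Delta$ and visits the children of the neurons it fires.

### 4.3 Guarantees

Fix a query $q$, and write $y_p=\|p-q\|^2$.

**Lemma 4.2.** *Consider a cell that is not a leaf.*

1. *Its recentered children have squared radius at most $s-\Delta$.*
2. *If $\|Q\|^2\le D$, then in the layer evaluated by $q$, each $p\in T$ has apparent distance satisfying $|\tilde y-y_p|\le\delta$ and $\tilde y\ge\sigma-2P^\top Q-\delta$.*
3. *If $\|Q\|^2\le D$, the expected number of points left after recentering that satisfy $P^\top Q\ge\delta$ is at most $D|T|/(\gamma R)$.*

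**Theorem 4.3.** *Suppose $|S|\le2e^{L(1-x)}$, and let $Z=\sum_{p\in S}e^{L(x-y_p)}$. The following hold with constants depending only on $C,x_0,\delta$.*

1. *The expected space and construction time are $O(d\,e^{(C+\delta)L})$.*
2. *Each $p\in S$ with $x-\delta\le y_p\le x$ is reported with probability $\Omega(e^{-3\Gamma\delta L})$.*
3. *The expected query time is $O\big(d\,e^{(\xi+4\Gamma\delta)L}(1+Z)\big)$.*

The proofs are in Appendices B.2 and B.3. The query time depends on the geometry of the data only through $Z$, which is itself a Gaussian kernel sum.

## 5 SPACE AND QUERY COMPLEXITY OF DENSITY ESTIMATION

Applying Theorem 4.3 on a grid of target distances gives the main result.

**Theorem 5.1.** *Fix $C\ge1$ and $\eta>0$. For every dataset in $\mathbb R^d$, every $\mu\in(0,1)$ and every $\epsilon\in(0,1/2]$, there is a $(\mu,\epsilon)$-KDE structure with*
$$\text{space and construction time}\quad O\Big(\frac{d\log(1/\epsilon)}{\epsilon^2}\,\mu^{-C-\eta}\Big),$$
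$$\text{query time}\quad O\Big(\frac{d\log(1/\epsilon)}{\epsilon^2}\,\mu^{-\frac1{16C-4}-\eta}\Big).$$
*The implied constants depend only on $C$ and $\eta$.*

To assess this exponent, consider the $c$-approximate near neighbor decision problem on $N$ points. A query must distinguish between having a point within distance $r$ and having none within $cr$. The best tradeoff known to us (Andoni et al., 2017) has space $N^{1+\rho_u+o(1)}$ and query time $N^{\rho_q+o(1)}$, apart from factors of $d$, whenever
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.\tag{3}$$
They also prove that (3) is optimal for near neighbor search in their list-of-points model.

**Proposition 5.2.** *Suppose that for some $C\ge1$ and $0\le\zeta<1/(16C)$ there are $(\mu,1/2)$-KDE structures with space $\mathrm{poly}(d)\mu^{-C}$ and query time $\mathrm{poly}(d)\mu^{-\zeta}$. Then for $c^2=4C/(4C-1)$, the near neighbor decision problem can be solved with exponents that violate (3).*

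Both results are proved in Appendix C. Table 1 compares the exponents.

**Table 1: Query Exponents for Gaussian KDE.**

| Space exponent $C$ | Earlier work | Theorem 5.1 | Barrier $1/(16C)$ |
|---|---|---|---|
| $1$ | $0.173$ | $1/12\approx0.083$ | $0.0625$ |
| $4.15$ | about $0.05$ | about $0.016$ | about $0.015$ |
| $C\to\infty$ | about $0.05$ | $(1+o(1))/(16C)$ | $1/(16C)$ |

Exponent $0.05$, previously reported at $C\approx4.15$, is now reached at $C=1.5$.

## 6 CONCLUSION

Frozen Gaussian projections with fitted RBF activations give Gaussian KDE with space exponent $C$ and query exponent $1/(16C-4)$. This more than halves the previous exponent at near-linear space, and shows that every positive query exponent is attainable with polynomial space.

Proposition 5.2 is a reduction, not an unconditional lower bound, and the gap between $1/(16C-4)$ and $1/(16C)$ remains open. Our constants are very large when $\eta$ is small, so the result concerns exponents and makes no claim about practical running time.

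## A DEFERRED PROOFS IN SECTION 3

### A.1 Proofs of Theorem 3.1 and Corollary 3.2

The value $B_c(z)$ is $\sqrt{2\pi}\,h$ times the density of $\mathcal N(z,h^2)$ at $c$. Hence the first expectation is $\sqrt{2\pi}\,h$ times the density of $\mathcal N(0,A)$ at $c$. The second is $2\pi h^2$ times the density at $(c,c')$ of a centered Gaussian pair with variances $A$ and covariance $\rho$. This proves the theorem.

Now substitute $c=a\sqrt{2A\ell}$, $c'=b\sqrt{2A\ell}$ and $r=\rho/A=1-\tilde y/Y$. The individual firing probabilities are at most $he^{-\ell a^2}$ and $he^{-\ell b^2}$. The joint probability is
$$\frac{h^2}{\sqrt{A^2-\rho^2}}\exp\Big(-\ell\,\frac{a^2+b^2-2rab}{1-r^2}\Big)=\frac{h^2}{\sqrt{A^2-\rho^2}}\,e^{-\ell(b^2+F(\tilde y,Y))}.$$
Since $h^2\le A^2-\rho^2\le4$, the prefactor lies in $[h^2/2,h]$. Multiply these probabilities by $M$, which lies between $e^{\ell(b^2+\alpha^2)}$ and twice that value. The corollary follows from (1) and $2h\le1$. $\square$

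### A.2 Proof of Proposition 3.3

Let
$$\tau(y,Y)=\frac{1-r}{1+r}\cdot\frac{1+\lambda}{1-\lambda}=\frac{y(2Y-x)}{x(2Y-y)}=\frac yx\Big(1+\frac{y-x}{2Y-y}\Big).$$
We have $2(a-rb)=(a+b)(1-r)-(b-a)(1+r)$, where
$$a+b=(\alpha+\beta)\sqrt{\frac{1+\lambda}{1-\lambda}},\qquad b-a=(\beta-\alpha)\sqrt{\frac{1-\lambda}{1+\lambda}}.$$
Therefore $F(y,Y)=H(\tau(y,Y))$, with
$$H(\tau)=\frac14\Big((\alpha+\beta)^2\tau+\frac{(\beta-\alpha)^2}{\tau}-2(\beta^2-\alpha^2)\Big).$$
The function $H$ does not depend on $Y$. It is convex on $(0,\infty)$ and nondecreasing on $[1,\infty)$.

Part 1 holds because $\tau$ increases with $y$ and $\tau(x,Y)=1$.

For part 2, $\tau(Y,Y)=(2Y-x)/x$ is affine in $Y$. For fixed $y\ge x$, the function $\tau(y,\cdot)$ is convex and at least $1$. Composing with $H$ gives a convex function in both cases.

On the interval in part 3, we have $2Y-y\ge Y/2$, so
$$0<\frac{\partial\tau}{\partial y}=\frac{2Y(2Y-x)}{x(2Y-y)^2}\le\frac{16}x.$$
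Thus $\tau\ge1-32\delta/x\ge1/2$ there. For such $\tau$, we have $|H'(\tau)|\le(\alpha+\beta)^2\le4C$. The chain rule finishes the proof. $\square$

## B DEFERRED PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

**Step 1. Reduce to one scale.** Let $Y$ be the mean of the $Y_j$. By Proposition 3.3 and Jensen's inequality, it suffices to show that $F(Y,Y)\ge1-x$ or $F(y,Y)\ge y-x$.

With $r=1-y/Y$, we have $\lambda-r=(y-x)(1-\lambda)/x\ge0$. By (1), (2) and the AM–GM inequality,
$$F(y,Y)\ge\Big(\alpha\sqrt{1-\lambda^2}+(\lambda-r)b\Big)^2\ge\frac{4\alpha(\beta+\lambda\alpha)(1-\lambda)}{x}\,(y-x).$$
We may therefore assume
$$x>4\alpha(\beta+\lambda\alpha)(1-\lambda).\tag{4}$$
It remains to prove $a^2\ge1-x=C-\beta^2$. By (1), this is equivalent to
$$(\beta+\lambda\alpha)^2\ge(C-\alpha^2)(1-\lambda^2).\tag{5}$$

**Step 2. Eliminate $x$.** Put $n=4C-1\ge3$ and $z=\beta/\alpha$. Then
$$\alpha^2=\frac1{4n},\qquad\frac C{\alpha^2}=n(n+1),\qquad\frac x{\alpha^2}=z^2-n(n-3).$$
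Define $W>0$ by
$$W^2=n(n-3)+4(1-\lambda)=\Big(n-\frac32\Big)^2+\frac74-4\lambda.$$
Inequality (4) becomes $(z-2(1-\lambda))^2>W^2$. Since $z\ge0$ and $W\ge2(1-\lambda)$, it follows that $z+\lambda>2-\lambda+W$.

Hence (5) holds provided that the following quantity is nonnegative:
$$\begin{aligned}\Psi&=(2-\lambda+W)^2-(n^2+n-1)(1-\lambda^2)\\&=9-8\lambda-4n+\lambda^2(n^2+n)+2(2-\lambda)W.\end{aligned}$$

**Step 3. Prove $\Psi\ge0$.** If $\lambda\le7/16$, then $W\ge n-3/2$, so
$$\Psi\ge(\lambda n-1)^2+2-5\lambda+n\lambda^2\ge(1-\lambda)(2-3\lambda)>0.$$

If $7/16<\lambda<1$, then $\partial W/\partial n=(n-3/2)/W>1$ for all real $n\ge3$. Consequently,
$$\frac{\partial\Psi}{\partial n}>-4+7\lambda^2+2(2-\lambda)=\lambda(7\lambda-2)>0.$$
It is therefore enough to treat $n=3$. Writing $v=\sqrt{1-\lambda}$, we then have
$$\begin{aligned}\Psi&=12v^4+4v^3-16v^2+4v+1\\&=v\Big(v-\frac35\Big)^2\Big(12v+\frac{92}5\Big)+\Big(\frac{44}{25}v^2-\frac{328}{125}v+1\Big).\end{aligned}$$
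The first term is nonnegative. The quadratic is positive because $(328/125)^2<7<176/25$. $\square$

### B.2 Proof of Lemma 4.2

**Part 1.** Let $P_i=p_i-m$. A point removed by this pivot satisfies
$$\Big\|P-\frac\gamma sP_i\Big\|^2\le s-\frac{2\gamma^2}s+\frac{\gamma^2}s\le s-\Delta.$$
Removal also forces $s\ge\gamma\ge2\Delta$. Thus $s-\Delta$ is a positive multiple of $\Delta$, and rounding preserves the bound.

**Part 2.** For $\rho=u(p)^\top v(q)$, the definitions give
$$Y(1-\rho)=\sigma-2P^\top Q\in[y_p,\,y_p+2\Delta].$$
Moreover, $|\tilde y-Y(1-\rho)|\le Yh^2\le\Delta$, because $Y\le2D$. Both claims follow from $3\Delta\le\delta$.

**Part 3.** Let $E_i$ be the set of points with $P^\top Q\ge\delta$ that remain after $i$ pivots. By Cauchy–Schwarz,
$$\sum_{p,p'\in E_i}P^\top P'=\Big\|\sum_{p\in E_i}P\Big\|^2\ge\frac{\delta^2|E_i|^2}{D}=2\gamma|E_i|^2.$$
Each inner product is at most $D$. Hence at least $\gamma|E_i|^2/D$ ordered pairs have inner product at least $\gamma$.

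The next pivot is uniform on $T$, so it removes at least $\gamma|E_i|^2/(D|T|)$ points of $E_i$ in conditional expectation. For $z_i=\mathbb E|E_i|/|T|$, Jensen's inequality gives $z_{i+1}\le z_i-(\gamma/D)z_i^2$. As long as these numbers are positive, $1/z_{i+1}\ge1/z_i+\gamma/D$. Thus $z_R\le D/(\gamma R)$. $\square$

### B.3 Proof of Theorem 4.3

Filtering preserves the squared radius, and recentering lowers it by at least $\Delta$. Every path therefore contains fewer than $G$ recenterings. By (1) and the choice of $K$, all layers satisfy
$$F(Y,Y)\le\Lambda,\qquad M\le R,\qquad R^{G+1}=O(e^{\delta L}).\tag{6}$$

**Step 1. Space and construction time.** A copy of a point entering depth $j$ belongs to at most $G$ cells of that depth. If $j<K$, it reaches the filtering step in exactly one of them. That cell has $G$ layers, so by Corollary 3.2 the point produces at most $Ge^{\ell\beta^2}$ copies at the next depth in expectation.

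The expected total size of all cells is therefore $O(|S|e^{\beta^2L})=O(e^{CL})$. A cell costs $O(dR|T|)$ time and space. Computing and sorting the root keys costs $O(|S|(dL+L^2))$. With (6), this proves part 1.

**Step 2. Reporting probability.** Let $x-\delta\le y_p\le x$, so that $\|p-q\|\le1$. One coordinate of the key separates $p$ from $q$ with probability at most $\mathbb E|w^\top(p-q)|/2\le1/2$. Their keys thus agree with probability at least $e^{-\delta L}/2$.

A point at distance at least $D_0$ from $q$ agrees with it in one coordinate with probability at most $2/D_0$. It agrees in all coordinates with probability at most $e^{-5L}$. Hence, with probability at least
$$\tfrac12e^{-\delta L}-2e^{-4L}\ge\tfrac14e^{-\delta L},$$
the point $p$ shares the key of $q$ and no such distant point does. On this event, $p$ lies in a visited root cell.

Every cell containing $p$ has $\|p-m\|\le D_0+1$, and hence $\|q-m\|^2\le D$. If $p$ moves to a recentered child, the query follows it. Otherwise, Lemma 4.2 gives $\tilde y\in[x-2\delta,x+\delta]$, and Proposition 3.3 gives $F(\tilde y,Y)\le\alpha^2+2\Gamma\delta$.

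The number of neurons fired by both inputs is then binomial, with mean at least $\frac12h^2e^{-2\Gamma\delta\ell}$. It is positive with probability at least $\frac14h^2e^{-2\Gamma\delta\ell}$, whatever the contents of the cell. Multiplying over the $K$ depths and the root event proves part 2.

**Step 3. Visited cells.** The query visits at most $G$ roots. From each cell, it visits at most $RG$ recentered children and, in conditional expectation, at most $e^{\ell\xi}$ filter children. There are at most $2^{K+G}$ possible sequences of the two kinds of step. The expected number of visited cells is therefore $O(R^Ge^{\xi L})$.

Apart from reporting points, each visit costs $O(dR)$. By (6), this work and the lookup of the root key take expected time $O(de^{(\xi+\delta)L})$.

Call $p$ *near* if $y_p<x+\delta$, and *far* otherwise. The number $N_0$ of near points in $S$ is at most $e^{\delta L}Z$. Call a set *large* if it has more than $2N_0$ points. Reporting near points, and reporting all points of leaves that are not large, costs $O(dN_0)$ per visited leaf. This totals $O(de^{(\xi+2\delta)L}Z)$ in expectation. It remains to count far points in large leaves.

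**Step 4. A weighted count.** Let $\phi\ge0$ be a function on subsets of $S$ such that $\sum_i\phi(T_i)\le\phi(T)$ for disjoint subsets $T_i$ of $T$. Suppose that a function $f$ and a number $\Theta$ satisfy
$$\mathbb E\sum_{\text{visited filter children }T'}\phi(T')\le\Theta\,e^{-\ell f(Y)}\phi(T)\tag{7}$$
whenever the query evaluates a layer of scale $Y$ at a cell $T$. The expectation is over the fresh randomness of that cell. We claim that
$$\mathbb E\sum_{\text{visited leaves }T}\phi(T)\exp\Big(\ell\sum_{j=1}^Kf(Y_j)\Big)\le G^{K+1}\Theta^K\phi(S),\tag{8}$$
where $Y_1,\dots,Y_K$ are the scales on the path to the leaf.

Let $V_j$ be the analogous sum over visited cells of depth $j$, using their first $j$ scales. Below any given cell, the cells reached by exactly $i$ recenterings and no filtering are disjoint subsets of it, and $i<G$. Hence $V_0\le G\phi(S)$, and (7) gives $\mathbb EV_{j+1}\le G\Theta\,\mathbb EV_j$. This proves (8).

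**Step 5. Two applications.** First fix a far point $p$, and put $y=y_p-\delta\ge x$. Take $\phi(T)=\mathbf 1[p\in T]$. Let $f(Y)=F(y,Y)$ when $y<2Y$, and $f(Y)=0$ otherwise.

If $p\in T$, then $y\le\tilde y<2Y$ by Lemma 4.2. Corollary 3.2 and the monotonicity of $F$ give (7) with $\Theta=e^{\ell\xi}$. Therefore
$$\mathbb E\sum_{\text{visited leaves }T\ni p}\exp\Big(\ell\sum_jF(y_p-\delta,Y_j)\Big)=O(e^{\xi L}).\tag{9}$$

Next let $\phi(T)$ be the number of far points in $T$ if $T$ is large, and zero otherwise. Take $f(Y)=F(Y,Y)$. Condition (7) is trivial unless $T$ is large, in which case $|T|\le2\phi(T)$.

Consider a far point with $P^\top Q<\delta$. Lemma 4.2 gives $\tilde y\ge x$, and also $\tilde y\ge Y-3\delta$ when $Y=\sigma$. The only other possibility is $Y=x$. In both cases $\tilde y\ge\max\{x,Y-3\delta\}$, so Proposition 3.3 yields
$$F(\tilde y,Y)\ge F(Y,Y)-3\Gamma\delta.$$
By Lemma 4.2 and (6), the expected number of points that reach filtering with $P^\top Q\ge\delta$ is at most $(2D/\gamma)e^{-\ell F(Y,Y)}\phi(T)$. For these points we use only $F\ge0$.

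Corollary 3.2 now gives (7) with $\Theta=(1+2D/\gamma)e^{\ell(\xi+3\Gamma\delta)}$. Therefore
$$\mathbb E\sum_{\text{visited leaves }T}\phi(T)\exp\Big(\ell\sum_jF(Y_j,Y_j)\Big)=O\big(e^{(\xi+3\Gamma\delta)L}|S|\big).\tag{10}$$

**Step 6. Apply the dichotomy.** For every far point $p$ in a visited leaf, Theorem 4.1 with $y=y_p-\delta$ implies
$$1\le e^{-L(1-x)}\exp\Big(\ell\sum_jF(Y_j,Y_j)\Big)+e^{L(x-y_p+\delta)}\exp\Big(\ell\sum_jF(y_p-\delta,Y_j)\Big).$$
Sum this over all far points in all visited large leaves. By (9), (10) and $|S|\le2e^{L(1-x)}$, their expected number, counted with multiplicity, is
$$O\big(e^{(\xi+3\Gamma\delta)L}+e^{(\xi+\delta)L}Z\big).$$
Together with Step 3, this proves part 3. $\square$

## C DEFERRED PROOFS IN SECTION 5

### C.1 Proof of Theorem 5.1

The sampling scheme follows Charikar et al. (2020). Choose first $x_0$ and then $\delta\le x_0/64$ so that $1/x_0$ and $x_0/\delta$ are integers and
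$$\frac{C+8\Gamma\delta}{1-x_0}\le C+\frac\eta2.\tag{11}$$
Since $\xi\le C$, the same inequality holds with $\xi$ in place of $C$, keeping $\Gamma$ fixed. Let $J=\lceil\log_2(1/\mu)\rceil$. We build one estimator for each guess $\nu\in\{1,2^{-1},\dots,2^{-J}\}$, and analyze it under the assumption $\kappa(q)\le\nu$.

**Step 1. Rescale.** Set $L=(1+\log(1/\nu))/(1-x_0)\ge1$. Map each data point to $(p/\sqrt L,0)$ and the query to $(q/\sqrt L,\sqrt{x_0})$. The new squared distances are $y_p=x_0+\|p-q\|^2/L$. They satisfy
$$e^{-\|p-q\|^2}=\frac\nu e\,e^{L(1-y_p)},\qquad\frac1{|X|}\sum_{p\in X}e^{L(1-y_p)}\le e.\tag{12}$$
Define the *level* of $p$ as the least multiple of $\delta$ that is at least $y_p$, capped at $1$. Levels lie in $\{x_0,x_0+\delta,\dots,1\}$.

**Step 2. Sample each level.** For each level $x$, draw a sample $S_x$ of $N_x=\lceil e^{L(1-x)}\rceil$ independent uniform points of $X$. This does not require knowing $q$. Consider
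$$U=\sum_x\frac1{N_x}\sum_{p\in S_x}e^{-\|p-q\|^2}\,\mathbf 1[p\text{ has level }x].$$
Then $\mathbb EU=\kappa(q)$. The individual contributions are independent, and by (12) each lies in $[0,\nu e^{\delta L}]$. Thus $\operatorname{Var}U\le\nu e^{\delta L}\kappa(q)\le\nu^2e^{\delta L}$.

Average $\lceil2^{13}(J+1)e^{\delta L}/\epsilon^2\rceil$ independent copies of $U$. By Chebyshev's inequality, the error exceeds $\epsilon\nu/8$ with probability at most $1/(128(J+1))$.

**Step 3. Recover the sampled points.** The sample $S_1$ has one point and is inspected directly. On every other $S_x$, build
$$O\big(e^{3\Gamma\delta L}\log((J+1)/\epsilon)\big)$$
independent trees from Theorem 4.3. Choose the constant so that each sampled point of level $x$ is missed by all of them with probability at most $\epsilon/(1024(J+1))$.

Evaluate each copy of $U$ on the reported points, counting each sampled item once. The mass omitted from the average is nonnegative, with expectation at most $\epsilon\nu/(1024(J+1))$. By Markov's inequality and Step 2, the resulting estimate $\hat\kappa_\nu$ satisfies
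$$\Pr\big(|\hat\kappa_\nu-\kappa(q)|>\epsilon\nu/4\big)\le\frac1{64(J+1)}.\tag{13}$$

By (12) and $N_x\le2e^{L(1-x)}$, the quantity $Z$ in Theorem 4.3 has expectation at most $2e$. The expected query time for this guess is therefore
$$O\Big(\frac{d(J+1)}{\epsilon^2}\log\frac{J+1}{\epsilon}\cdot e^{(\xi+8\Gamma\delta)L}\Big).$$
The expected space and construction time obey the same bound with $C$ in place of $\xi$. That bound needs no assumption on $q$.

**Step 4. Search over the guesses.** Try the guesses in decreasing order. Return $\hat\kappa_\nu$ as soon as $\hat\kappa_\nu\ge3\nu/8$ or $\nu=2^{-J}$.

By (13), with probability at least $63/64$, every guess with $\kappa(q)\le\nu$ has error at most $\epsilon\nu/4\le\nu/8$. Assume this event. The first guess satisfies $\kappa(q)\le\nu$, and at each such guess one of three things happens.

- The search continues. Then $\kappa(q)<\nu/2$, so the next guess also satisfies the assumption.
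- It stops with $\hat\kappa_\nu\ge3\nu/8$. Then $\kappa(q)\ge\nu/4$, so the error is at most $\epsilon\kappa(q)$.
- It stops at $\nu=2^{-J}\le\mu$. Then the error is at most $\epsilon\mu$.

Every guess has $L\le(2+\log(1/\mu))/(1-x_0)$. Sum the construction costs over all guesses, and the query costs over those with $\kappa(q)\le\nu$. By (11), and since any fixed power of $J+1$ is $O(\mu^{-\eta/2})$, the expected totals meet the stated bounds.

Finally, abort the construction or the query if it exceeds $40$ times its bound on the expectation. The resource bounds then always hold, and the failure probability is at most $1/64+2/40<0.1$. $\square$

### C.2 Proof of Proposition 5.2

Rescale the $N$ points so that $(c^2-1)r^2=\log(4N)$, and set
$$\mu=e^{-c^2r^2}=(4N)^{-4C}.$$
If some point is within $r$ of $q$, then $\kappa(q)\ge e^{-r^2}/N=4\mu$, and a correct estimate is at least $2\mu$. If none is within $cr$, then $\kappa(q)\le\mu$, and a correct estimate is at most $3\mu/2$. One KDE query therefore decides the problem, with
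$$\rho_u=4C^2-1,\qquad\rho_q=4C\zeta<\tfrac14.$$
Let $\theta=1/(4C)=1-c^{-2}$. Then
$$\sqrt{\rho_q}+\theta\sqrt{\rho_u}<\frac{1+\sqrt{1-4\theta^2}}2\le\sqrt{1-\theta^2}=\frac{\sqrt{2c^2-1}}{c^2},$$
where the middle inequality follows by squaring. Multiplying by $c^2$ shows that (3) is violated. $\square$
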